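# WHAT ONE SAMPLE PATH DETERMINES IN A CONVEX GAUSSIAN MODEL

Claude

*Autonomous unpublished manuscript*

Consider a nondegenerate Gaussian process on a countable set. Either its mean is unknown, or it is centered and its unknown covariance lies between two multiples of a known one. The unknown function ranges over a resolvable convex set, for instance a closed convex subset of a separable Fréchet space. It is shown that two such families are separated by a single event unless they contain a pair of equivalent measures, and that a continuous parameter can be recovered exactly from one path if and only if it is microergodic. Moreover, exactly one of two alternatives holds. Either one path determines the equivalence class of the true measure and a sieve estimator is strongly consistent in the reproducing kernel norm, or the family contains an infinite orthonormal cube and no estimator is consistent in that norm.

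*AMS subject classifications.* Primary 62M09; secondary 60G15, 60G30, 28A05.

*Key words and phrases.* Consistency, Gaussian dichotomy theorem, microergodic parameter, reproducing kernel Hilbert space, sieve.

## 1. Introduction.

Two Gaussian measures are either equivalent or singular [Feldman (1958), Hájek (1958)]. A Gaussian model therefore falls into equivalence classes, and inference usually starts by assuming that the class is known. Beder (1987, Section 2) takes this step before constructing his sieve estimator of the mean, on the grounds that one observation should in principle reveal the class.

Spatial statistics relies on the same idea. There a parameter is called *microergodic* if it is constant on each class [Matheron (1989), Stein (1999)]. This is necessary for consistent estimation from one realization. Sufficiency has mostly been proved for particular models; see Zhang (2004), Anderes (2010), the survey by Bachoc (2020) and the recent preprint arXiv:2612.10006.

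The idea is sound for countably many classes. With uncountably many, the null sets belonging to different pairs may accumulate. Lev, Peled and Peres (2015) exhibit families of signals in white noise that are pairwise singular but cannot be recovered, some of them only above a critical noise level. Outside the Gaussian setting, Blackwell (1980) found two convex families of measures that no Borel set separates, although every mixture of the first is singular to every mixture of the second. See also Mauldin, Preiss and von Weizsäcker (1983).

We will settle the matter for convex families of means, and for convex families of covariances comparable to a fixed one. The index set is countable, the covariances are nondegenerate, and the families satisfy a regularity condition called resolvability (Definition 2.1). Under these assumptions there are three main results.

1. The Gaussian dichotomy holds for families: two of them either contain an equivalent pair or are separated by one event (Corollary 3.1).
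2. A continuous parameter can be recovered from one path if and only if it is microergodic (Theorem 4.1).
3. One path determines the equivalence class if and only if the family contains no infinite orthonormal cube. This holds if and only if the classes can be labelled by a Borel function at all, and if and only if some estimator based on $n$ paths is consistent in the reproducing kernel norm (Theorem 5.2).

The third result says exactly when the customary reduction to one class is legitimate. It also shows that in these models repeated sampling never achieves consistency where one path fails to find the class.

For compact families, the first two results rest on a known principle: convex hypotheses can be tested by affine statistics [Burnashev (1979), Donoho and Liu (1991); for covariances, Juditsky and Nemirovski (2016)]. We claim little novelty for that case. Exact estimation in orthogonal families is also the subject of Ibramkhalilov and Skorokhod (1980). To our knowledge the third result is new even for compact families, and the first two are new in the generality given here, which includes infinite-dimensional Banach spaces of means.

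The passage beyond compactness adapts Lusin's separation argument, in the monotone form that Preiss (1973) used for convex sets. The comparisons between candidates follow Birgé (1983). The form of the third result recalls the dichotomy of Harrington, Kechris and Louveau (1990).

*An example.* Observe a Wiener process with mean
$$m(t)=\sqrt t\,f(t)$$
at the rational points of $(0,1]$. Two means give equivalent measures when their difference is the primitive of a square integrable function. We will see that if $f$ ranges over $C[0,1]$, then one path determines $f(0)$, but no number of paths determines the class. If $f$ ranges over $C^1[0,1]$, one path determines the class.

*Notation and definitions.* The space $\mathbb R^{\mathbb N}$ has the product topology. We write $\|x\|\in[0,\infty]$ for the $\ell^2$-norm, and $\pi_nx$ for $x$ with its coordinates after the $n$th set to zero. A *statistic* is a Borel function of the observed path or paths. Kullback–Leibler information is denoted by $\mathrm{KL}$. Elements of $\mathbb N^{\mathbb N}$ are ordered coordinatewise, and $\alpha|n$ consists of the first $n$ terms of $\alpha$.

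## 2. The Gaussian dichotomy theorem and the model.

In this section we put both estimation problems into the same coordinates and describe the families to be considered.

**The coordinates.** Let $T=\{t_1,t_2,\dots\}$, and let $R$ be a strictly positive definite covariance on $T$, with reproducing kernel Hilbert space $\mathscr H$. Gram–Schmidt orthonormalization of $X_{t_1},X_{t_2},\dots$ under $R$ gives variables $U_1,U_2,\dots$, where $U_k$ is a linear combination of the first $k$ observations. We consider two models.

- *Model M.* The process is Gaussian with covariance $R$ and unknown mean $m$. Put $Z=(U_k)$ and $\kappa=1$.
- *Model C.* The process is centered Gaussian with unknown covariance $S$, where $\kappa^{-1}R\le S\le\kappa R$ in the positive semidefinite order for some finite $\kappa$ depending on $S$. Let $Z$ be the array $(U_kU_l)$, arranged in a sequence.

In both models put $\theta=EZ$. The correspondence between the unknown function and $\theta$ is linear and is a homeomorphism for pointwise convergence, so we identify the two. The distance $\|\theta-\theta'\|$ is the norm of $m-m'$ in $\mathscr H$, or of $S-S'$ in $\mathscr H\otimes\mathscr H$.

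Let $P_\theta$ be the law of the process and $\kappa(\theta)$ the least admissible $\kappa$. Both $\kappa(\theta)$ and $P_\theta(D)$, for a Borel event $D$, are Borel functions of $\theta$.

**Lemma 2.1.** *In either model, for every finitely supported $\varphi$,*
$$\operatorname{Var}_\theta\langle\varphi,Z\rangle\le2\kappa(\theta)^2\|\varphi\|^2,\qquad \mathrm{KL}(P_\theta,P_{\theta'})\le\tfrac12\kappa(\theta)\kappa(\theta')\|\theta-\theta'\|^2 .$$

**Proof.** This is immediate in Model M. In Model C, let $\Sigma,\Sigma'$ be the covariance matrices of $U_1,\dots,U_n$. We may take the matrix $\varphi$ to be symmetric, and the variance is then $2\operatorname{tr}(\varphi\Sigma\varphi\Sigma)$. The sum of the informations in the two directions is $\frac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_{HS}^2$. Now let $n\to\infty$. □

Call a law $Q$ for $Z$, Gaussian or not, *regular* if it has a mean $\theta$ and $\operatorname{Var}_Q\langle\varphi,Z\rangle\le c_Q\|\varphi\|^2$ for all finitely supported $\varphi$. The map $\varphi\mapsto\langle\varphi,Z-\theta\rangle$ then extends to a bounded linear map $N_Q:\ell^2\to L^2(Q)$. We will often use the consequence
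$$\sum_j\|\varphi_j\|^2<\infty\quad\Longrightarrow\quad N_Q(\varphi_j)\to0\quad\text{a.s.}\tag{2.1}$$

**Comparing two classes.** Suppose $\|y-y'\|=\infty$. Let $n_j$ be the first $n$ with $\|\pi_n(y-y')\|\ge2^j$, and put
$$\varphi_j=\pi_{n_j}(y-y')/\|\pi_{n_j}(y-y')\|^2 .$$
Say that $y$ *beats* $y'$ if $\langle\varphi_j,Z-y'\rangle\to1$. This is a Borel condition on $(y,y',Z)$.

**Lemma 2.2.** *Under a regular law with mean in $y+\ell^2$, almost surely $y$ beats $y'$ and $y'$ does not beat $y$.*

**Proof.** We have $\|\varphi_j\|\le2^{-j}$ and
$$\langle\varphi_j,Z-y'\rangle=1+\langle\varphi_j,\theta-y\rangle+N_Q(\varphi_j)\to1 .$$
The statistic with $y$ and $y'$ interchanged is one minus this. □

The two lemmas give the Gaussian dichotomy in the form we need: $P_\theta$ and $P_{\theta'}$ are equivalent if $\theta-\theta'\in\ell^2$, and are singular otherwise.

**The families.** The next definition is the convex version of a notion from the theory of analytic sets; see Talagrand (1979).

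**Definition 2.1.** A subset $\Theta$ of a separable metrizable locally convex space is *resolvable* if
$$\Theta=\bigcup_{\alpha\in\mathbb N^{\mathbb N}}K_\alpha ,$$
where the $K_\alpha$ are compact and convex, possibly empty, and $K_\alpha\subset K_\beta$ whenever $\alpha\le\beta$. The family $\{K_\alpha\}$ is a *resolution*.

A resolvable set is convex. Resolvability is preserved by continuous affine maps and by intersection with closed convex sets.

The union of any increasing sequence of closed convex subsets $F_j$ of a separable Fréchet space is resolvable. To see this, take a complete metric and a dense sequence $(x_i)$. The points that lie within $1/n$ of $\{x_1,\dots,x_{\alpha_n}\}$ for every $n$ form a compact set. Its closed convex hull is also compact, and we intersect that hull with $F_{\alpha_1}$ to get $K_\alpha$. Thus pointwise closed convex families, Hölder classes, and separable Banach spaces of functions with continuous evaluations are all covered.

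For a finite sequence $s$ of positive integers, put $\Theta_s=\bigcup\{K_\alpha:\alpha\text{ extends }s\}$. Each $\Theta_s$ is resolvable, and $\Theta_\emptyset=\Theta$. The sets $\Theta_{(s,1)},\Theta_{(s,2)},\dots$ increase to $\Theta_s$.

**Lemma 2.3.** *Fix $\alpha$, and for each $n$ choose finitely many points of $\Theta_{\alpha|n}$. Then all the chosen points lie in one $K_\beta$.*

**Proof.** The points chosen at stage $n$ lie in some $K_{\beta^n}$ with $\beta^n|n=\alpha|n$. For each $i$ we have $\beta^n_i=\alpha_i$ once $n\ge i$. Hence $\beta=\sup_n\beta^n$ has finite terms. □

In particular $\Theta=\bigcup_\alpha\bigcap_n\overline{\Theta_{\alpha|n}}$, with closures taken in the completion, so $\Theta$ is analytic.

## 3. Filters and a separation theorem.

Finite linear statistics suffice to separate compact convex families. For general families we enlarge this class of statistics by taking limits, while keeping track of the noise.

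**Definition 3.1.** A *filter* is a Borel function $f:\mathbb R^{\mathbb N}\to[-\infty,\infty]$ for which there are a function $g:\mathbb R^{\mathbb N}\to[-\infty,\infty]$ and a vector $\varphi$ with $\|\varphi\|\le1$ such that
$$f(Z)=g(\theta)+N_Q(\varphi)\quad\text{a.s.}$$
for every regular law $Q$, where $\theta$ is the mean of $Q$. For $r>0$, sets $A$ and $B$ are *$r$-separated* if some filter has $g\ge r$ on $A$ and $g\le-r$ on $B$.

The essential point is that $\varphi$ does not depend on $Q$.

If $\|\varphi\|\le1$ and $\varphi$ is finitely supported, then $\langle\varphi,Z\rangle-c$ is a filter. Convex sets $A$ and $B$ are therefore $r$-separated when one of them is empty, or when $\pi_nA$ and $\pi_nB$ are at distance at least $2r$ for some $n$.

We adopt the convention $\infty+(-\infty)=-\infty$. Since $N_Q(\varphi)$ is finite, a convex combination of filters with positive weights is a filter, whose $g$ and $\varphi$ are the corresponding combinations.

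**Lemma 3.1.** *If $A_n\uparrow A$, $B_n\uparrow B$, and $A_n$ and $B_n$ are $r$-separated for every $n$, then $A$ and $B$ are $r$-separated.*

**Proof.** Let $(f_n,g_n,\varphi_n)$ separate the $n$th pair. A subsequence of $(\varphi_n)$ converges weakly to some $\varphi$ with $\|\varphi\|\le1$. By Mazur's lemma, for each $j$ there is a convex combination $(f'_j,g'_j,\varphi'_j)$ of triples with indices at least $j$ such that $\|\varphi'_j-\varphi\|\le2^{-j}$.

By (2.1), $N_Q(\varphi'_j)\to N_Q(\varphi)$ almost surely under every regular law. Hence $f=\liminf f'_j$ is a filter, with $g=\liminf g'_j$. If $\theta\in A$, then $g'_j(\theta)\ge r$ for all large $j$. If $\theta\in B$, then $g'_j(\theta)\le-r$ for all large $j$. □

**Theorem 3.1.** *Let $A,B\subset\mathbb R^{\mathbb N}$ be resolvable, with $(A-B)\cap\ell^2=\emptyset$. There is a Borel test $\psi(Z)\in\{0,1\}$ that is almost surely constant under every regular law. The constant is $1$ when the mean is in $A$, and $0$ when the mean is in $B$.*

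**Proof.** We first show that $A$ and $B$ are $r$-separated for every $r$. Suppose that they are not. By Lemma 3.1, whenever $A_s$ and $B_s$ fail to be $r$-separated, so do $A_{(s,n)}$ and $B_{(s,n)}$ for some $n$. There is thus an $\alpha$ such that no pair $A_{\alpha|n},B_{\alpha|n}$ is $r$-separated.

These sets are convex, so there are $x_n\in A_{\alpha|n}$ and $y_n\in B_{\alpha|n}$ with
$$\|\pi_n(x_n-y_n)\|<2r .$$
By Lemma 2.3, the $x_n$ lie in a compact subset of $A$ and the $y_n$ in a compact subset of $B$. Along a subsequence they converge to some $x\in A$ and $y\in B$. Then $\|\pi_k(x-y)\|\le2r$ for every $k$, so $x-y\in\ell^2$. This contradicts the hypothesis.

Now take filters $(f_j,g_j,\varphi_j)$ for $r=2^j$. By (2.1),
$$\liminf_j2^{-j}f_j(Z)=\liminf_j2^{-j}g_j(\theta)\quad\text{a.s.}$$
under every regular law. The right side is at least $1$ on $A$ and at most $-1$ on $B$. Let $\psi$ indicate that the left side is positive. □

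**Corollary 3.1.** *Let $A$ and $B$ be resolvable families, both in Model M or both in Model C. Either $P_\theta$ is equivalent to $P_{\theta'}$ for some $\theta\in A$ and $\theta'\in B$, or there is an event that has probability $1$ throughout $A$ and probability $0$ throughout $B$.*

The comparability of covariances in Model C cannot be omitted, even for compact families.

**Proposition 3.1.** *There are two compact convex families of covariances on a countable set such that every centered Gaussian measure from the first is singular to every one from the second, but no event separates the families.*

**Proof.** For large $n$ put $s=n^{3/4}$. Choose a set $C_n\subset\mathbb R^n$ of $\lceil\exp(n^{7/8})\rceil$ vectors of squared length $s$ such that $|\langle v,v'\rangle|\le3n^{-1/16}s$ for $v\ne v'$. Random signs provide such a set, by Hoeffding's inequality.

Let $V$ be uniform on $C_n$, and let $\xi,\xi'$ be independent standard normal vectors in $\mathbb R^n$ and $\mathbb R^{C_n}$. For $|\zeta|\le1$, compare the laws of
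$$(\zeta V+\xi,\ \xi')\qquad\text{and}\qquad(\zeta V+\xi,\ \zeta e_V+\xi'),$$
where $e_v$ is the coordinate vector at $v$. Given the first component, the $\chi^2$-divergence between the laws of the second is $(e^{\zeta^2}-1)\sum_vp_v^2$, where $p$ is the posterior law of $V$. By Fano's inequality,
$$E\sum_vp_v^2\le E\max_vp_v\le(s/2+\log2)\,n^{-7/8}\to0 .$$
We can therefore choose $n_j\uparrow\infty$ so that the total variation distance for $n=n_j$ is at most $2^{-j-1}$, uniformly in $|\zeta|\le1$.

For $v=(v_j)\in\prod_jC_{n_j}$, let $S_v$ and $S'_v$ be the covariances of the sequences of blocks
$$(Y_j,W_j)=(\eta v_j+\xi_j,\ \xi'_j)\qquad\text{and}\qquad(Y_j,W_j)=(2\eta v_j+\xi_j,\ 2\eta e_{v_j}+\xi'_j).$$
Here $\eta$ is a single standard normal variable, and all the noise terms are independent. The two families consist of the averages $\int S_v\,d\lambda(v)$ and $\int S'_v\,d\lambda(v)$ over probability measures $\lambda$. They are compact and convex.

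Choose the $v_j$ independently and uniformly. Conditionally on the amplitude, $\eta$ or $2\eta$, being $\zeta\in[-1,1]$, the two mixtures are within $1/2$ in total variation. Both amplitudes have positive densities, so no event separates the families.

Finally, suppose that $S$ in the first family and $S'$ in the second give equivalent measures. Let $\lambda_j$ be the $j$th marginal of a measure defining $S'$. Under $S$ the coordinates of the $W_j$ are independent standard normal, while under $S'$ they have variances $1+4\lambda_j(v)$. A covariance giving a measure equivalent to white noise differs from the identity by a Hilbert–Schmidt operator [Bogachev (1998), Chapter 6]. Hence $\sum_v\lambda_j(v)^2\to0$.

The matrix $M_j=\sum_v\lambda_j(v)vv^{\mathsf T}$ thus has trace $s_j=n_j^{3/4}$ and Hilbert–Schmidt norm $o(s_j)$. Since $Y_j$ has covariance $I+4M_j$ under $S'$,
$$(\|Y_j\|^2-n_j)/s_j\to4$$
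in probability under $S'$, and so also under $S$. But under $S$ we may write $Y_j=\xi_j+G_j$, with $G_j$ independent of $\xi_j$ and $E\|G_j\|^2=s_j$. The same ratio is then $\|G_j\|^2/s_j+o_P(1)$, which cannot tend to $4$ by Markov's inequality. The measures are therefore singular. □

## 4. Microergodic parameters.

We now allow the parameter set its own topology. Let $\Gamma$ be resolvable, and let $\gamma\mapsto\theta(\gamma)$ be a continuous affine map into Model M or Model C. A map $\tau$ on $\Gamma$ is *microergodic* if
$$\theta(\gamma)-\theta(\gamma')\in\ell^2\quad\Longrightarrow\quad\tau(\gamma)=\tau(\gamma').$$
We do not require $\tau$ to be affine.

**Theorem 4.1.** *Let $\tau$ be a continuous map from $\Gamma$ into a complete separable metric space. There is a statistic of one path that equals $\tau(\gamma)$ almost surely, for every $\gamma\in\Gamma$, if and only if $\tau$ is microergodic.*

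**Proof.** Necessity is clear, since equivalent measures have the same null sets.

For sufficiency, choose a countable family of closed convex sets that contains a neighborhood base at every point of the ambient space. Let $\Gamma_1,\Gamma_2,\dots$ be their nonempty intersections with $\Gamma$. If $\tau(\Gamma_i)$ and $\tau(\Gamma_l)$ are disjoint, microergodicity allows us to apply Theorem 3.1 to $\theta(\Gamma_i)$ and $\theta(\Gamma_l)$. Fix one such test for each unordered pair of this kind. Call $\Gamma_i$ *unbeaten* if every test involving it decides in its favor.

Almost surely, every $\Gamma_l$ containing the true $\gamma$ is unbeaten. If $\Gamma_i$ is unbeaten, then $\tau(\Gamma_i)$ must meet $\tau(\Gamma_l)$ for each such $l$. By continuity, $\tau(\gamma)$ lies in the closure of $\tau(\Gamma_i)$.

For each $j$, take the first unbeaten $\Gamma_i$ whose image has diameter at most $1/j$, and let $\tau_j$ be a preassigned point of that image. Such a set exists almost surely, and $\tau_j\to\tau(\gamma)$. □

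**Corollary 4.1.** *In a resolvable family in Model M or Model C, the unknown function can be recovered exactly from one path if and only if distinct members give singular measures.*

Under a compactness condition, the estimator can be taken to be a limit of estimators based on finitely many observations.

**Theorem 4.2.** *In Theorem 4.1, suppose that $\Gamma$ is the union of an increasing sequence of compact convex sets $K_j$. If $\tau$ is microergodic, there are estimators $\hat\tau_n(X_{t_1},\dots,X_{t_n})$ that converge almost surely to $\tau(\gamma)$ for every $\gamma\in\Gamma$.*

**Proof.** Cover $K_j$ by finitely many, say $M$, compact convex subsets whose images under $\tau$ have diameter at most $1/j$. Put $r=2^jM$.

Consider two of these subsets with disjoint images, and let $A,B$ be the corresponding sets of $\theta$. The compactness argument in Theorem 3.1 shows that $\pi_nA$ and $\pi_nB$ are at distance at least $2r$ for some $n$. By Chebyshev's inequality, a test using finitely many observations has error probability at most $2\kappa(\theta)^2/r^2$ at each $\theta\in A\cup B$.

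Choose an unbeaten subset, if there is one, and report a point of its image. For $\gamma\in K_j$ the error is at most $2/j$, except with probability $2\kappa(\theta)^24^{-j}$. The Borel–Cantelli lemma gives almost sure convergence as $j\to\infty$. For each $n$, use the largest $j\le n$ whose estimator is available from the first $n$ observations. □

**Example** (*continued*). If $m\in\mathscr H$, then $m(t)=o(\sqrt t)$ by the Cauchy–Schwarz inequality. Thus $f(0)$ is microergodic on $C[0,1]$, and one path determines it.

**Remark 4.1.** For an application to covariances, let $R$ have a positive spectral density $f_0$ on $\mathbb R^d$, and let $T$ be any countable set of sites. Let $\Gamma$ consist of the strictly positive even continuous functions $g$ on the one-point compactification of $\mathbb R^d$, with the uniform norm. Give the process spectral density $gf_0$. This is a resolvable family in Model C. When $f_0$ is a Matérn density, it contains all Matérn models of the same smoothness. Whatever the sites, every continuous microergodic functional of $g$ is determined by one realization.

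**Remark 4.2.** Examples of Lev, Peled and Peres (2015) in white noise show that the hypotheses are needed.

- Convexity cannot replace resolvability. For $1/2<a<1$, the Fourier transforms of measures of dimension at most $a$ on the circle form a linear space that meets $\ell^2$ only at $0$. By their Theorem 4.2, it does not admit recovery.
- Continuity cannot be dropped. On the set $\{|\theta_k|\le k^{-1/2}\text{ for all }k\}$, the indicator of $\ell^2$ is Borel and microergodic. By their Theorem 1.2, it cannot be recovered.

## 5. The equivalence class and consistency.

We return to a family $\Theta\subset\mathbb R^{\mathbb N}$ and ask for the class $\theta+\ell^2$ itself. The class need not be described by any continuous parameter. For $K\subset\mathbb R^{\mathbb N}$, put
$$\rho(K)=\sup\{\|x\|:x\in(K-K)\cap\ell^2\}.$$
This is the supremum of the diameters of the classes in $K$.

**Theorem 5.1.** *Let $\Theta$ be resolvable, with $\rho(\Theta)<\infty$. There is a Borel function $Y$ of $Z$, almost surely constant under every regular law, such that $\|Y-\theta\|\le\rho(\Theta)$ almost surely whenever the mean $\theta$ is in $\Theta$. In Model M or Model C, no statistic achieves a bound smaller than $\rho(\Theta)/2$.*

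**Proof.** Write $\rho=\rho(\Theta)$. Take a nonzero finitely supported rational vector $u$, and rationals $q,q'$ with $q'-q>\rho\|u\|$. Theorem 3.1 applies to
$$\{x\in\Theta:\langle u,x\rangle\ge q'\}\qquad\text{and}\qquad\{x\in\Theta:\langle u,x\rangle\le q\}.$$
If the test favors the first set, record the constraint $\langle u,x\rangle\ge q$. Otherwise record $\langle u,x\rangle\le q'$. Let $F\subset\mathbb R^{\mathbb N}$ be the set satisfying all the recorded constraints.

Suppose that the mean $\theta$ is in $\Theta$. Almost surely $\theta\in F$, and the constraint $\langle u,x\rangle\ge q$ is recorded whenever $q'\le\langle u,\theta\rangle$. Hence every $x\in F$ satisfies $\langle u,\theta-x\rangle\le\rho\|u\|$ for all $u$. This gives $\|x-\theta\|\le\rho$.

On the Borel set of test outcomes that bound each coordinate on both sides, $F$ is compact. A Borel set with compact sections has a Borel projection and a Borel selector [Kechris (1995), Theorem 18.18]. Let $Y$ be such a selection from $F$, with $Y=0$ for all other outcomes or when $F$ is empty. As a function of countably many almost surely constant tests, $Y$ is almost surely constant.

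For the last assertion, a statistic that is almost surely within $b$ of the true value is almost surely within $b$ of both members of any equivalent pair. □

**Definition 5.1.** The family $\Theta$ *contains a cube* if there are $\theta_0$ and an orthonormal sequence $(h_j)$ in $\ell^2$ such that, for every $t\in[0,1]^{\mathbb N}$, the series
$$\theta_t=\theta_0+\sum_jt_jh_j$$
converges coordinatewise to a member of $\Theta$.

**Lemma 5.1.** *A compact convex set $K\subset\mathbb R^{\mathbb N}$ with $\rho(K)=\infty$ contains a cube.*

**Proof.** The set $D=(K-K)\cap\ell^2$ is convex, symmetric and unbounded in norm. We first show that each $D_k=\{x\in D:\pi_kx=0\}$ is unbounded.

Choose $z_1,\dots,z_l\in D$ whose projections form a basis for the span of $\pi_kD$. Since $\pi_kD$ is bounded, there is an $L$ such that every $x\in D$ has $\pi_kx=\sum\lambda_i\pi_kz_i$ with $\sum|\lambda_i|\le L$. Then $(x-\sum\lambda_iz_i)/(1+L)$ belongs to $D_k$, and its norm tends to infinity with $\|x\|$.

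Suppose that $h_1,\dots,h_{j-1}$ have been constructed. For large $k$, all vectors in $D_k$ are nearly orthogonal to any fixed vector. Given $b$, we can therefore choose $y_1,\dots,y_j\in D_j$ successively with
$$\|y_i\|\ge b,\qquad|\langle y_i,y_l\rangle|\le\|y_i\|\|y_l\|/(2j)\quad(i\ne l).$$
Some combination $x=\sum\lambda_iy_i$ with $\sum|\lambda_i|=1$ is orthogonal to $h_1,\dots,h_{j-1}$. It lies in $D_j$ and satisfies
$$\|x\|^2\ge\tfrac12\sum\lambda_i^2\|y_i\|^2\ge b^2/(2j).$$
For large $b$, the unit vector $h_j=x/\|x\|$ has $2^jh_j\in D_j$.

Write $2^jh_j=p_j-q_j$ with $p_j,q_j\in K$, and put $\theta_0=\sum_j2^{-j}q_j$. Then
$$\theta_0+\sum_jt_jh_j=\sum_j2^{-j}\bigl(t_jp_j+(1-t_j)q_j\bigr),$$
which belongs to $K$ by compactness and convexity. □

Let $\mu$ be fair coin-tossing measure on $\{0,1\}^{\mathbb N}$.

**Lemma 5.2.** *Suppose that a family in Model M or Model C contains a cube. For every $n$ and every statistic $\hat\theta$ of $n$ independent paths,*
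$$P_{\theta_t}^n(\|\hat\theta-\theta_t\|<\infty)=0\quad\text{for }\mu\text{-almost every }t .$$

**Proof.** Otherwise there is an $M$ for which
$$G=\{t:\kappa(\theta_t)\le M,\ P^n_{\theta_t}(D_t)\ge1/M\},\qquad D_t=\{\|\hat\theta-\theta_t\|\le M\},$$
has positive measure. Take an integer $L>2M^2$, and let $\sigma_j$ flip the $j$th block of $L$ coordinates of $t$. Approximating $G$ by cylinder sets gives $\mu(G\cap\sigma_jG)\to\mu(G)$. By Fatou's lemma, some $t\in G$ has $\sigma_jt\in G$ for infinitely many $j$.

The corresponding points $\theta_{\sigma_jt}$ are at distance $\sqrt{2L}>2M$ from one another, so the events $D_{\sigma_jt}$ are disjoint. Each point is at distance $\sqrt L$ from $\theta_t$. By Lemma 2.1,
$$\mathrm{KL}(P^n_{\theta_{\sigma_jt}},P^n_{\theta_t})\le H=nM^2L/2 .$$
The inequality $P(D)\log(1/Q(D))\le\mathrm{KL}(P,Q)+\log2$ now gives
$$P^n_{\theta_t}(D_{\sigma_jt})\ge\exp\{-M(H+\log2)\}.$$
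This is impossible for infinitely many disjoint events. □

We can now prove the main theorem.

**Theorem 5.2.** *For a resolvable family $\Theta$ in Model M or Model C, the following are equivalent.*

(i) *$\Theta$ contains no cube.*

(ii) *$\rho(K)<\infty$ for every compact convex $K\subset\Theta$.*

(iii) *$\rho(K_\alpha)<\infty$ for every member of some resolution of $\Theta$.*

(iv) *Some statistic $Y$ of one path satisfies $Y-\theta\in\ell^2$ almost surely, for every $\theta\in\Theta$.*

(v) *Some Borel map $c:\Theta\to\mathbb R^{\mathbb N}$ satisfies $c(\theta)=c(\theta')$ exactly when $P_\theta$ and $P_{\theta'}$ are equivalent.*

(vi) *Some estimators $\hat\theta_n$ based on $n$ independent paths satisfy $\|\hat\theta_n-\theta\|\to0$ in probability, for every $\theta\in\Theta$.*

*When these conditions hold, $Y$ may be taken almost surely constant under each $P_\theta$. With $Y$ computed from the first path and $\bar Z_n$ the sample mean of $Z$, the sieve estimator*
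$$\hat\theta_n=Y+\pi_{d_n}(\bar Z_n-Y)\tag{5.1}$$
*satisfies $\|\hat\theta_n-\theta\|\to0$ almost surely if $d_n\to\infty$ and $d_n\le\sqrt n$. In Model M, the second condition may be relaxed to $d_n=o(n)$.*

**Proof.** Lemma 5.1 shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). For every $\alpha$ there is an $n$ with $\rho(\Theta_{\alpha|n})<\infty$. If not, we could choose in each $\Theta_{\alpha|n}$ two points at a finite distance greater than $n$. Lemma 2.3 would put all these points in one $K_\beta$, contradicting (iii).

Thus $\Theta$ is covered by the countably many sets $\Theta_s$ with $\rho(\Theta_s)<\infty$. Apply Theorem 5.1 to each of them, and enumerate the resulting statistics as $Y_1,Y_2,\dots$. Under $P_\theta$ these candidates are almost surely constant. At least one is *correct*, meaning that it lies in $\theta+\ell^2$.

Call $Y_i$ a *champion* if it beats every $Y_l$ with $\|Y_i-Y_l\|=\infty$. Because the candidates are almost surely constant, Lemma 2.2 applies to them. Almost surely every correct candidate is a champion, while every incorrect one fails to beat a correct one. Let $Y$ be the first champion, or $0$ if there is none. This proves (iv), with $Y$ almost surely equal to a constant $c(\theta)$.

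The function $c$ is Borel, since the distribution of $Y$ depends measurably on $\theta$. Equivalent measures give the same constant. Conversely, $c(\theta)=c(\theta')$ implies $\theta-\theta'\in\ell^2$. This proves (v).

For the estimator (5.1),
$$\|\hat\theta_n-\theta\|^2=\|\pi_{d_n}(\bar Z_n-\theta)\|^2+\|(I-\pi_{d_n})(Y-\theta)\|^2 .$$
The second term tends to zero by (iv). If $d_n\le\sqrt n$, Doob's maximal inequality and Lemma 2.1 give
$$P_\theta\Bigl(\max_{2^j\le n<2^{j+1}}\|\pi_{d_n}(\bar Z_n-\theta)\|>\varepsilon\Bigr)\le\frac{2\kappa(\theta)^2\,2^{3(j+1)/2}}{\varepsilon^24^j},$$
which is summable in $j$. This proves (vi), with almost sure convergence. In Model M, the first term has the law of $\chi^2(d_n)/n$ and tends to zero almost surely when $d_n=o(n)$ [Beder (1987), Theorem 5.1].

It remains to show that a cube rules out (iv), (v) and (vi). Lemma 5.2 rules out (iv). Applied for all $n$, it also rules out (vi). If (v) held, then $c(\theta_t)$ would be unchanged by altering finitely many coordinates of $t$. By Kolmogorov's zero–one law, almost all $\theta_t$ would lie in one class $y+\ell^2$. The constant statistic $y$ would then contradict Lemma 5.2. □

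For linear models the criterion is particularly simple.

**Corollary 5.1.** *In Model M, let the mean range over a separable Fréchet space $V$ of functions on $T$ with continuous evaluations. The conditions of Theorem 5.2 hold if and only if $V\cap\mathscr H$ is closed in $V$.*

**Proof.** If $V\cap\mathscr H$ is closed, its inclusion into $\mathscr H$ is continuous by the closed graph theorem. Then (iii) holds for any resolution by $V$-compact sets.

Otherwise some sequence $m_n\in V\cap\mathscr H$ converges in $V$ to a function outside $\mathscr H$. By Fatou's lemma its $\mathscr H$-norms tend to infinity. Its closed convex hull is compact and violates (ii). □

**Corollary 5.2.** *Under the conditions of Theorem 5.2, every real Borel microergodic parameter on $\Theta$ is determined by one path.*

**Proof.** For rational $q$, the sets $\{\tau\le q\}+\ell^2$ and $\{\tau>q\}+\ell^2$ are analytic and disjoint. By Lusin's separation theorem, some Borel set $B_q$ contains the first and misses the second. Almost surely, $\inf\{q:Y\in B_q\}=\tau(\theta)$. □

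**Example** (*continued*). For $f\in C^1[0,1]$, the mean belongs to $\mathscr H$ exactly when $f(0)=0$. This is a closed condition, so one path determines the class.

For $f\in C[0,1]$, take tent functions $h_j$ of unit $\mathscr H$-norm on disjoint subintervals of $[1/2,1]$. Their heights tend to zero, so they generate a cube. By Lemma 5.2, no estimator based on any number of paths can guarantee even a finite error in $\mathscr H$.

**Remark 5.1.** The mean and covariance may be unknown together, provided that each ranges over a resolvable family containing no cube and the covariances are as in Model C. The construction of $Y$ for the mean uses only regularity of the law, so it still applies. Subtracting $Y$ leaves a process whose law is equivalent to the centered one. The construction for the covariance can then be applied to that process.

**Remark 5.2.** Some countability assumption is unavoidable for consistency. Beder (1987, Section 6) asked how to dispense with a known separable subspace containing the mean. This cannot be done.

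Suppose that $\hat m_n$ were norm consistent at every member of an uncountable orthonormal set $\{g_a\}\subset\mathscr H$. For some $n$ and uncountably many $a$, there would be events of positive $P^n_{g_a}$-probability on which $\|\hat m_n-g_a\|<1/2$. These events are disjoint. By equivalence they all have positive probability under the zero mean, which is impossible.

## 6. Conclusion.

For resolvable families in Models M and C, the question of what one path determines can be answered from the equivalence relation alone. Continuous parameters are recoverable exactly when they are constant on classes. The class itself is recoverable exactly when the family contains no cube. In that case one path supplies a center for the classical sieve, which is then strongly consistent without any assumption of homogeneity.

These are existence results. The filters of Section 3 may require transfinitely many passages to the limit, and Theorem 4.2 gives no rate of convergence. A nonconvex family is covered only if it lies in a resolvable one on which the relevant hypothesis still holds.

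We have not characterized recovery for arbitrary Borel families of means. Singularity of all pairs of mixtures is necessary for two such families to be separated by an event. We do not know whether it is sufficient, or whether Blackwell's example has a counterpart among Gaussian shifts.
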